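# Sharp Oracle Inequalities for Online Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The online super learner chooses among $K$ online estimators by scoring each on observations it has not yet seen. Benkeser, Lendle, Ju and van der Laan showed that its risk is at most $1+2\delta$ times that of an oracle, plus a remainder. We determine the best possible form of this result. For bounded losses satisfying the usual variance condition, and under arbitrary dependence, the remainder is $C^*(\delta)\log K/n$. The constant is explicit, and for no $\delta$ can it be reduced. We then show that online cross-validation is asymptotically minimax among all selection rules, with the exact constant. The minimax excess risk is twice the bound for a library whose best member is nonrandom, even when the data are independent. An iterated logarithm found in earlier work is absent for each fixed $\delta$ but unavoidable when $\delta$ is optimized, and we find its exact coefficient. We also extend the results to the predictions issued along the way.

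## 1 Introduction

Forecasting systems often run many learning algorithms side by side on one stream of data. A health agency, for instance, may maintain hundreds of models for next week's case counts and update all of them as reports arrive. A natural policy is to trust the model with the smallest accumulated prediction error. The agency will want to know how much this policy loses relative to the best model, and whether a more elaborate policy could lose less.

For independent and identically distributed (i.i.d.) data, the first question is addressed by oracle inequalities for cross-validation (van der Laan and Dudoit, 2003; van der Vaart et al., 2006). Benkeser et al. (2016) obtained such an inequality for online cross-validation with dependent data, and Malenica et al. (2021) carried it over to multiple time series. In the online setting the risks of the candidates are random, and Benkeser et al. needed two additional assumptions to control them. Ecoto et al. (2021) removed those assumptions at the cost of a $\log\log n$ term. These bounds do not say whether the randomness of the risks has a real statistical cost, or whether online cross-validation is the best way to select.

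In this work, we show that the cost is real, compute it, and prove that online cross-validation asymptotically pays no more than any other rule. The main step is a lower bound for libraries that learn from the same data on which they are compared. In such a library, the best candidate may be one whose observed performance was exceptionally unlucky. Lower bounds for fixed prediction functions do not capture this effect.

Section 2 sets up the problem and Section 3 reviews the available bounds. Section 4 describes our results and Section 5 discusses their limits. Formal statements appear in Appendix A, followed by the assumptions and proofs.

## 2 Formulation of the selection problem

### 2.1 Statistical model and loss functions

We observe $O(1),O(2),\ldots$, and $Z(t)$ denotes a summary of the data preceding time $t$. Time is counted from the end of any initial training period. We write $E_{t-1}$ for expectation given everything observed before time $t$. Stationarity is not assumed.

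Let $L$ be a loss function for the target parameter $\psi_0$. The library contains $K\ge2$ estimators, and $\hat\Psi_{k,t-1}$ is the fit of the $k$-th just before time $t$. Its excess loss and conditional excess risk are
$$X_{k,t}=\{L(\hat\Psi_{k,t-1})-L(\psi_0)\}(Z(t),O(t)),\qquad m_{k,t}=E_{t-1}X_{k,t}.$$
Our two main assumptions are $|X_{k,t}|\le M_1$ (**A1**) and $E_{t-1}X_{k,t}^2\le M_2m_{k,t}$ (**A2**).

### 2.2 Selectors and the online oracle

Define
$$S_{k,n}=\sum_{t=1}^nX_{k,t},\qquad D_{k,n}=\sum_{t=1}^nm_{k,t},\qquad d_{0n}(k)=D_{k,n}/n .$$
In the model of Benkeser et al., $d_{0n}(k)$ is the dissimilarity $d_{0n}(\hat\Psi_k,\psi_0)$. The online cross-validation selector and the online oracle selector are
$$k_n=\arg\min_kS_{k,n},\qquad \tilde k_n=\arg\min_kD_{k,n},$$
with ties resolved in favor of the smallest index. The first is computable because the terms involving $\psi_0$ cancel. We put $D_n^*=\min_kD_{k,n}$.

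We compare $k_n$ with two kinds of procedure.

- A *retrospective rule* computes a probability vector $\alpha$ from all $n$ observations. Its dissimilarity is $d_{0n}(\alpha)=\sum_k\alpha(k)d_{0n}(k)$. This covers every selector, randomized or not.
- A *predictive rule* computes a probability vector $\alpha_t$ before each time $t$. Its dissimilarity is $d_{0n}(\alpha)=n^{-1}\sum_t\sum_k\alpha_t(k)m_{k,t}$.

Both may use full knowledge of the model, the loss and the library.

## 3 Existing oracle inequalities

Theorem 1 of Benkeser et al. (2016) states that
$$d_{0n}(k_n)\le(1+2\delta)d_{0n}(\tilde k_n)+Z_{n1}+Z_{n2},$$
where $P(Z_{n2}=0)\to1$ and, for large $n$, $EZ_{n1}\le C M_{3n}^2(1+\log K)/n$. Beyond A1 and A2, it assumes that the selected and oracle risks lie within a factor $M_{3n}$ of their expectations (their A3) and that the risks do not decay too quickly (their A4).

The closest subsequent result is Corollary 2 of Ecoto et al. (2021). Under A1 and A2, its expected remainder has leading term $48M_2(1+\delta)^2\log(2KN)/(\delta n)$, where $N$ is of order $\log n$. That paper also treats many weakly dependent units per time point, which we do not consider.

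Lecué (2007) gives lower bounds, up to constants, for selecting among fixed classifiers. Wintenberger (2017) obtains fast rates with leading constant one for online ensembles under strong convexity of the loss, which A1 and A2 do not imply. Choe and Ramdas (2024) and Arnold et al. (2024) construct time-uniform confidence sets for comparing average conditional risks.

Our upper bounds use familiar tools. The first is the supermartingale of Freedman (1975). Using it with a fixed exponent to avoid logarithms of $n$ is a known device (Beygelzimer et al., 2011; Howard et al., 2020). We also use an entropy bound on selection bias in the manner of Russo and Zou (2016), and a union bound over a geometric grid as in Howard et al. (2021). Our contribution is to identify the exact remainders and prove that they cannot be improved.

## 4 Optimality of the online super learner

### 4.1 The best constant for the online cross-validation selector

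Under A1 and A2 alone, Theorem 1 gives, for every $n$,
$$Ed_{0n}(k_n)\le(1+2\delta)Ed_{0n}(\tilde k_n)+C^*(\delta)\frac{\log K}{n},\tag{1}$$
where $C^*(\delta)\le M_2/\delta+2M_2+4M_1/3$. For every choice of $\delta$, $M_1$ and $M_2$, the inequality fails with any smaller constant.

A pathwise version holds at all times simultaneously. It gives the conclusion of Benkeser et al. with $M_{3n}=1$ and $Z_{n2}=0$. In particular, $d_{0n}(k_n)/d_{0n}(\tilde k_n)\to1$ in probability whenever $D_n^*/\log K\to\infty$ in probability.

### 4.2 The cost of a random oracle

Let $r$ be the expected oracle risk, and let $H$ denote Shannon entropy with natural logarithms. When $nr/\log K$ is large, Theorem 2 bounds the expected excess of $k_n$ over the oracle, to first order, by
$$\sqrt{2M_2r/n}\,\Big\{\sqrt{H(k_n)}+\sqrt{H(\tilde k_n)}\Big\}.$$
The first term reflects a poor candidate being lucky, and the second reflects the best candidate being unlucky. The second vanishes when the oracle index is nonrandom, as in hold-out validation of fixed functions.

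Theorem 3 shows that both terms are necessary for every retrospective or predictive rule. Over problems with $H(\tilde k_n)\le\tau\log K$, the minimax excess is
$$\{1+o(1)\}(1+\sqrt\tau)\sqrt{2M_2r\log K/n},$$
and $k_n$ attains it without knowing $\tau$, $r$, $M_1$ or $M_2$. The same theorem shows that no rule satisfies (1) with a constant below $M_2/\delta$.

The lower bound uses i.i.d. data and covers every growth rate with $K\to\infty$ and $\log K=o(n)$. Both theorems allow general variance conditions, so they also give the exact constant for non-quadratic losses.

### 4.3 The iterated logarithm

Because $D_n^*$ is random, the best $\delta$ in the pathwise inequality is random too. Theorem 4 optimizes over $\delta$ and shows that, to first order,
$$D_{k_n,n}-D_n^*\le\sqrt{8M_2D_n^*(\log K+\log\log D_n^*)} .$$
No selector can remove either logarithm or lower the constant 8, even at a sample size fixed in advance.

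### 4.4 Predictions issued in real time

The quantity $d_{0n}(k_n)$ describes the past performance of today's winner. The discrete online super learner actually predicts at time $t$ with candidate $k_{t-1}$. Theorem 5 shows that the risk of these predictions can be $K$ times the oracle risk, and is never much larger than that.

Exponential weighting, a classical remedy (Cesa-Bianchi and Lugosi, 2006; Audibert, 2009), restores (1) with the same constant $C^*(\delta)$. By Theorem 3, this constant is optimal for prediction as $\delta\to0$.

## 5 Discussion

Under the two basic assumptions of super learning, online cross-validation cannot be improved to first order as a method of selection. Allowing the candidates to keep learning doubles the worst-case bound on the expected excess risk. Dependence among the observations adds nothing further to it.

These are worst-case statements, and our least favorable libraries are built for that purpose. Theorem 2 gives a smaller bound when the selected and oracle indices concentrate on a few candidates. Like the earlier inequalities, ours concern risk averaged over time rather than the risk of the final fit. Finally, at a fixed $\delta$ we locate the best constant over all rules only in the interval $[M_2/\delta,\,C^*(\delta)]$, whose length is at most $2M_2+4M_1/3$. Its exact value remains open.

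# Appendix

## A Oracle inequalities and lower bounds

For $\lambda>0$, let
$$g(\lambda)=\frac{e^{\lambda M_1}-1-\lambda M_1}{M_1^2},\qquad c(\lambda)=\frac{M_2\,g(\lambda)}{\lambda}.$$
For $\delta>0$, write $a=1+2\delta$ and define
$$C^*(\delta)=\min\left\{\frac{\lambda^{-1}+\nu^{-1}}{1-c(\lambda)}:\ \lambda,\nu>0,\ \ 1+c(\nu)=a\{1-c(\lambda)\}\right\}.\tag{2}$$
Lemma 3 shows that the minimum exists and that
$$M_2(2+1/\delta)\le C^*(\delta)\le M_2(2+1/\delta)+4M_1/3.\tag{3}$$

**Theorem 1.** *Fix $\delta,M_1,M_2>0$.*

*(a) Under A1 and A2, inequality (1) holds for every $n$. Moreover, $Z_\delta=\sup_{n\ge0}(D_{k_n,n}-aD_n^*)$ satisfies*
$$EZ_\delta\le C^*(\delta)(1+\log K),\qquad P\{Z_\delta>C^*(\delta)(\log K+z)\}\le2e^{-z}\quad(z>0).$$

*(b) For every $C<C^*(\delta)$ and all sufficiently large $K$, there are a sample size and an i.i.d. problem satisfying A1 and A2 for which (1) fails with $C$ in place of $C^*(\delta)$.*

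The next two theorems use the general variance condition A2($\omega$) of Appendix B.

**Theorem 2.** *Assume A1 and A2($\omega$). With $\bar d=Ed_{0n}(k_n)$ and $\tilde d=Ed_{0n}(\tilde k_n)$,*
$$\bar d-\tilde d\le\sqrt{\frac{2\omega(\bar d)H(k_n)}n}+\sqrt{\frac{2\omega(\tilde d)H(\tilde k_n)}n}+\frac{M_1\{H(k_n)+H(\tilde k_n)\}}{3n}.$$

**Theorem 3.** *Fix $M_1$, $\omega$, $\tau\in(0,1]$ and $\zeta\in(0,1)$. Let $K=K(n)\to\infty$ with $\log K=o(n)$, let $0<r_n\to0$, and put*
$$\Delta_n=(1+\sqrt\tau)\sqrt{2\omega(r_n)\log K/n}.$$
*For all large $n$, there are a loss, a library of $K$ online estimators and a finite i.i.d. model $\mathcal P_n$ with the following properties.*

*(a) Every $P\in\mathcal P_n$ satisfies A1, A2($\omega$), $H(\tilde k_n)\le\tau\log K$ and $E_Pd_{0n}(\tilde k_n)\le r_n+\zeta\Delta_n$.*

*(b) Every retrospective or predictive rule $\alpha$ satisfies*
$$\max_{P\in\mathcal P_n}E_Pd_{0n}(\alpha)\ge r_n+(1-\zeta)\Delta_n .$$

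**Corollary 1.** *Let $K\to\infty$ with $\log K=o(n)$.*

*(i) In the notation of Theorem 3, suppose that $\Delta_n=o(r_n)$. Consider the losses, libraries and models in which every $P$ satisfies A1, A2($\omega$), $H(\tilde k_n)\le\tau\log K$ and $E_Pd_{0n}(\tilde k_n)\le r_n+\Delta_n$. The supremum over these problems of*
$$\inf_{\alpha\ \mathrm{retrospective}}\ \sup_P\ E_P\{d_{0n}(\alpha)-d_{0n}(\tilde k_n)\}$$
*is $\{1+o(1)\}\Delta_n$, and $k_n$ achieves this bound on all of them.*

*(ii) Under A1 and A2, no retrospective or predictive rule satisfies (1) on all problems with a constant smaller than $M_2/\delta$.*

*(iii) If only A1 and $m_{k,t}\ge0$ are imposed, the minimax excess is $\{2\sqrt2+o(1)\}M_1\sqrt{\log K/n}$, and $k_n$ achieves it.*

Part (iii) gives the asymptotically exact constant in Theorem 2 of Benkeser et al.

**Theorem 4.** *(a) Assume A1 and A2, and let $\epsilon,\eta\in(0,1)$. With probability at least $1-\eta$, for all $n$,*
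$$D_{k_n,n}-D_n^*\le(1+\epsilon)\sqrt{8M_2D_n^*\,\Xi_n}+(3M_2+4M_1/3)\,\Xi_n,$$
*where*
$$\Xi_n=\log\frac{4K}{\epsilon\eta}+(1+\epsilon)\log\Big\{1+\frac2\epsilon\log\Big(1+\frac{D_n^*}{M_2}\Big)\Big\}.$$

*(b) Fix $M_1,M_2>0$ and $\zeta\in(0,1)$, and let $K=K(n)\ge2$ satisfy $\log K=o(\sqrt n)$. For some $c_0>0$ and all large $n$, there are a loss, a library and a finite model satisfying A1, A2 and $D_n^*\ge c_0\sqrt n$ with the following property. For every selector $\hat k$, some member of the model gives probability at least $1/3$ to*
$$D_{\hat k,n}-D_n^*\ge(1-\zeta)\sqrt{8M_2D_n^*(\log K+\log\log n)} .$$

In part (b), $c_0\sqrt n\le D_n^*\le M_1n$. Hence $\log\log D_n^*\sim\log\log n$ and $\Xi_n=o(D_n^*)$, so the two parts match to first order.

**Theorem 5.** *Assume A1 and A2.*

*(a) Let $\alpha_t$ be the point mass at $k_{t-1}$, and let $U_n\le K$ be the number of distinct values among $k_0,\ldots,k_{n-1}$. For all $n$,*
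$$d_{0n}(\alpha)\le U_n\{a\,d_{0n}(\tilde k_n)+(Z_\delta+M_1)/n\}.$$
*There is a library for which $d_{0n}(\alpha)=K\,d_{0n}(\tilde k_n)=\min(M_1,M_2)$ whenever $K$ divides $n$.*

*(b) Let $\alpha_t(k)\propto\exp(-\lambda S_{k,t-1})$, where $(\lambda,\nu)$ attains (2). Then Theorem 1(a) holds with $d_{0n}(\alpha)$ in place of $d_{0n}(k_n)=D_{k_n,n}/n$.*

## B Assumptions and comments

The following are required almost surely, for all $k$ and $t$.

**A1.** $|X_{k,t}|\le M_1$.

**A2.** $E_{t-1}X_{k,t}^2\le M_2m_{k,t}$.

**A2($\omega$).** $m_{k,t}\ge0$ and $E_{t-1}X_{k,t}^2\le\omega(m_{k,t})$. Here $\omega:[0,\infty)\to[0,M_1^2]$ is concave, nondecreasing and positive on $(0,\infty)$.

A1 and A2 follow from the assumptions of the same names in Benkeser et al., which are imposed on the whole parameter space. Given A1, assumption A2 is the case $\omega(m)=\min(M_2m,M_1^2)$. The constant function $\omega=M_1^2$ covers their non-quadratic losses, and truncated powers of $m$ give the variance conditions of Ecoto et al.

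Our lower-bound examples satisfy the assumptions on the whole parameter space and use no initial training period. They belong to the model of Benkeser et al., with $Z(t)$ empty or, in Theorem 4(b), with $Z(t)=t$.

## C Preliminary material for the proofs

Let $V_{k,n}=\sum_{t\le n}E_{t-1}X_{k,t}^2$. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $e^z$ with probability at most $e^{-z}$.

**Lemma 1** (Freedman, 1975). *Under A1, for each $\lambda>0$ the processes*
$$N^\pm_{k,n}(\lambda)=\exp\{\pm\lambda(S_{k,n}-D_{k,n})-g(\lambda)V_{k,n}\}$$
*are supermartingales started at one.*

**Proof.** The function $(e^y-1-y)/y^2$ is increasing on $\mathbb R$. Therefore
$$E_{t-1}e^{\pm\lambda X_{k,t}}\le1\pm\lambda m_{k,t}+g(\lambda)E_{t-1}X_{k,t}^2.\tag{4}$$
Now apply $1+y\le e^y$. □

**Lemma 2.** *Let $N_1,\ldots,N_K$ be positive random variables with bounded logarithms and $EN_k\le1$. For any random index $J$, $E\log N_J\le H(J)\le\log K$.*

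**Proof.** With $p_k=P(J=k)$, Jensen's inequality gives
$$E\log N_J-H(J)=E\log(p_JN_J)\le\log E\sum_kp_kN_k\le0.\qquad\square$$

**Lemma 3.** *The minimum in (2) is attained and satisfies (3).*

**Proof.** The power series of $c$ shows that it is a smooth bijection of $(0,\infty)$ with $c'>0$. Put $u=c(\lambda)$ and $w=c(\nu)$. The constraint is $au+w=a-1$, an open segment, and the objective tends to infinity at both ends. The minimum is therefore attained.

Comparing power series gives $g(\lambda)\ge\lambda^2/2$ and
$$\frac{g(\lambda)}\lambda\le\frac1{2(\lambda^{-1}-M_1/3)}\qquad(\lambda<3/M_1).\tag{5}$$
Hence, for every $\lambda>0$,
$$\frac{M_2}{2c(\lambda)}\le\frac1\lambda\le\frac{M_2}{2c(\lambda)}+\frac{M_1}3.$$
On the segment, $u+w=(a-1)(1-u)$, so
$$\frac{M_2}{2}\cdot\frac{u^{-1}+w^{-1}}{1-u}=\frac{M_2(a-1)}{2uw}.$$
This is smallest at $u=\delta/a$, $w=\delta$, where it equals $M_2a/\delta$. At that point $1-u\ge1/2$, which gives (3). □

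## D Proof of Theorem 1

Let $(\lambda,\nu)$ attain (2).

**The upper bound.** A2 gives $V_{k,n}\le M_2D_{k,n}$. For every $k$ and $n$, therefore,
$$\{1-c(\lambda)\}D_{k,n}\le S_{k,n}+\lambda^{-1}\log N^-_{k,n}(\lambda),\tag{6}$$
$$S_{k,n}\le\{1+c(\nu)\}D_{k,n}+\nu^{-1}\log N^+_{k,n}(\nu).\tag{7}$$
Apply (6) at $k_n$ and (7) at $\tilde k_n$, and use $S_{k_n,n}\le S_{\tilde k_n,n}$. This yields
$$D_{k_n,n}-aD_n^*\le\frac{\lambda^{-1}\log N^-_{k_n,n}(\lambda)+\nu^{-1}\log N^+_{\tilde k_n,n}(\nu)}{1-c(\lambda)}.\tag{8}$$
Lemmas 1 and 2 now give (1).

By Ville's inequality and a union bound, each of $\sup_{k,n}\log N^-_{k,n}(\lambda)$ and $\sup_{k,n}\log N^+_{k,n}(\nu)$ exceeds $\log K+z$ with probability at most $e^{-z}$. Each thus has expectation at most $1+\log K$. Substituting in (8) completes part (a).

**The first-order condition.** Along the constraint curve, $d\nu/d\lambda=-ac'(\lambda)/c'(\nu)$. On that curve the function $\lambda^{-1}+\nu^{-1}-C^*(\delta)\{1-c(\lambda)\}$ is nonnegative and vanishes at the minimizer. Setting its derivative to zero gives
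$$x-ay=C^*(\delta),\qquad\text{where }\ x=\frac1{\lambda^2c'(\lambda)},\quad y=\frac1{\nu^2c'(\nu)}.\tag{9}$$
Multiplying by $1-c(\lambda)$ shows that the following two expressions agree:
$$s:=\{1-c(\lambda)\}x-\lambda^{-1}=\{1+c(\nu)\}y+\nu^{-1}.$$

**A lucky and an unlucky candidate.** Fix $\epsilon\in(0,1)$. Put $\ell=(1-\epsilon)\log K$ and $\rho=\min(M_1,M_2)$, and let $N$ be a large integer. Call $\lfloor K/2\rfloor$ of the candidates type 1 and the others type 2. Set $\mu_k=x\ell/N$ for type 1 and $\mu_k=y\ell/N$ for type 2.

Each observation consists of independent Bernoulli variables $\xi_k$ with means $p_k=M_2\mu_k/M_1^2$. The parameter space contains a point $\psi_0$ with loss 0, a point with constant loss $\rho$, and one point for each $k$, with loss
$$\mu_k-M_1(\xi_k-p_k)\quad\text{(type 1)},\qquad \mu_k+M_1(\xi_k-p_k)\quad\text{(type 2)}.$$
Candidate $k$ uses its own point during the first $N$ steps.

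Fix $K$ and let $N\to\infty$. For type 1, $x\ell-S_{k,N}$ converges in law to a centered and scaled Poisson variable with cumulant generating function $h\mapsto\ell x\,h\,c(h)$. The derivative of $x\,h\,c(h)$ at $h=\lambda$ is $xc(\lambda)+\lambda^{-1}=x-s$. Its Legendre transform at $x-s$ is therefore
$$\lambda(x-s)-x\lambda c(\lambda)=1.$$
By Cramér's theorem, the limit law gives the event $\{S_{k,N}<s\ell\}$ probability $e^{-\{1+o(1)\}\ell}$ as $\ell\to\infty$. For type 2, the same calculation with $s-y=yc(\nu)+\nu^{-1}$ applies to $\{S_{k,N}>s\ell\}$.

For each large $K$ we can thus choose $N$ so that all these events have probability at least $K^{-1+\epsilon/2}$, and so that $p_k\le1$ and $\mu_k\le\epsilon\rho$. The events are independent. With probability tending to one, at least one event of each type occurs.

**Completing the example.** When both types occur, the first successful candidate of each type switches to $\psi_0$, and all others switch to the point with loss $\rho$. We choose $n$ so that $\rho(n-N)>4NM_1$. Then only the two retained candidates can minimize $S_{k,n}$. Hence $k_n$ is the retained candidate of type 1, and (9) gives
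$$D_{k_n,n}-aD_n^*\ge(x-ay)\ell=C^*(\delta)\ell.$$
Otherwise all candidates switch to $\psi_0$, and the left side is at least $-2\delta x\ell$. Its expectation is thus at least $\{C^*(\delta)-o(1)\}(1-\epsilon)\log K$.

The $k$-th loss is bounded by $M_1+\mu_k$ in absolute value and has second moment at most $(M_2+\mu_k)\mu_k$. Dividing all losses by $1+\epsilon$ therefore enforces A1 and A2. Since $\epsilon$ is arbitrary, part (b) follows. □

## E Proof of Theorem 2

Let $J$ be a random index and $z>0$. Apply Lemmas 1 and 2 with $\lambda^{-1}=M_1/3+z$, and use (5):
$$\pm E(S_{J,n}-D_{J,n})\le(M_1/3+z)H(J)+\frac{EV_{J,n}}{2z}.$$
Two applications of Jensen's inequality give $EV_{J,n}\le n\,\omega(Ed_{0n}(J))$. Taking the infimum over $z$,
$$|E(S_{J,n}-D_{J,n})|\le\sqrt{2n\,\omega(Ed_{0n}(J))H(J)}+M_1H(J)/3.$$
Apply this with $J=k_n$ and $J=\tilde k_n$ in
$$D_{k_n,n}-D_n^*\le(D_{k_n,n}-S_{k_n,n})+(S_{\tilde k_n,n}-D_{\tilde k_n,n}).\qquad\square$$

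## F Proof of Theorem 3 and Corollary 1

We hide many good candidates in the library, and each performs well only while the data fail to reveal that it is good. There are enough of them that at least one stays hidden to the end. That candidate is the oracle.

**Constants.** Choose $0<v<u<1$ and $\epsilon>0$ such that
$$u^2+3\epsilon<1,\qquad v^2+\epsilon<\tau,\qquad\sqrt{1-\epsilon}\,(u+v)>(1-\zeta)(1+\sqrt\tau).$$
This is possible with $u$ near 1, $v$ near $\sqrt\tau$, and $\epsilon$ small. Write $\ell=\log K$ and define
$$\gamma=(u+v)\sqrt{2\ell/n},\quad b=\sqrt{(1-\epsilon)\omega(r_n)},\quad B=(u^2-v^2+\epsilon)\ell,\quad\pi=K^{v^2+\epsilon-1}.$$
Then $\gamma\to0$, $\pi\to0$ and $n\gamma^2\le8\ell$. The ratio $b\gamma/\Delta_n$ is a constant in $(1-\zeta,1)$.

Let $\rho=\min\{1,M_1,\epsilon\omega(1)\}$. Concavity gives $\omega(m)\ge m\omega(1)$ on $[0,1]$, so $m^2\le\epsilon\omega(m)$ for $m\le\rho$.

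**Data and loss.** An observation is a vector $(O_1,\ldots,O_K)$ of independent signs with $E_\theta O_k=\gamma\theta_k$, where $\theta\in\{0,1\}^K$ and $\theta_1=0$. The model $\mathcal P_n$ corresponds to the set $\Theta$ of such vectors with
$$K\pi/2\le\sum_k\theta_k\le2K\pi.$$
The parameter space is a simplex with vertices $e_0,e_1,\ldots,e_K,e_*$. The loss is affine on it, with
$$L(e_0)=0,\qquad L(e_k)=r_n+b(\gamma-O_k),\qquad L(e_*)=\rho .$$
Thus $\psi_0=e_0$, and $e_k$ has risk $m=r_n+b\gamma(1-\theta_k)$.

For large $n$ we have $r_n+b\gamma\le\rho/2$. Since $b\le\sqrt{1-\epsilon}\,M_1$, we also have $r_n+b\gamma+b\le M_1$. Moreover,
$$E_\theta L(e_k)^2\le m^2+b^2\le\epsilon\omega(m)+(1-\epsilon)\omega(r_n)\le\omega(m).$$
So A1 and A2($\omega$) hold at every vertex, and by Jensen's inequality on the whole simplex. Because the loss is affine, $d_{0n}(\alpha)$ is also the dissimilarity of the ensemble with weights $\alpha$. The lower bound therefore applies to ensembles as well.

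**Library.** The log-likelihood ratio for $\theta_k=1$ against $\theta_k=0$ is
$$\Lambda_{k,t}=\sum_{i\le t}\log\{1+\gamma O_k(i)\}.$$
Candidate 1 always returns $e_1$. After $t$ observations, candidate $k\ge2$ returns $e_k$ if $\Lambda_{k,t}\le B$, and $e_*$ otherwise. These estimators are online, do not depend on $\theta$, and are invariant to the order of their training data. For all $k$ and $t$,
$$m_{k,t}\ge r_n+b\gamma\big[1-\theta_kI(\Lambda_{k,t-1}\le B)\big].\tag{10}$$

**Step 1: some good candidate stays hidden.** Fix $k$ with $\theta_k=1$. Let $P^+$ be the law of $O_k(1),\ldots,O_k(n)$, and let $G_k=\{\max_{t\le n}\Lambda_{k,t}\le B\}$. Let $Q$ be the law of $n$ independent signs with mean $q=u\sqrt{2\ell/n}$. For a sign $o$ and $|h|<1$,
$$\log(1+ho)=o\operatorname{artanh}h+\tfrac12\log(1-h^2).\tag{11}$$
Under $Q$, the increments of $\Lambda_{k,t}$ therefore have variance $O(\ell/n)$ and mean
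$$q\gamma-\gamma^2/2+O(\gamma^4)=\{u^2-v^2+o(1)\}\ell/n.$$
Kolmogorov's maximal inequality gives $Q(G_k)=1-O(1/\ell)$.

By (11) again, under $Q$ the variable $\log(dQ/dP^+)$ has variance $O(\ell)$ and mean
$$n(\gamma-q)^2/2+o(\ell)=\{v^2+o(1)\}\ell.$$
Chebyshev's inequality then yields, for large $n$,
$$P^+(G_k)\ge K^{-v^2-\epsilon/2}\,Q\Big(G_k,\ \frac{dQ}{dP^+}\le K^{v^2+\epsilon/2}\Big)\ge\tfrac12K^{-v^2-\epsilon/2}.$$

Each $\theta\in\Theta$ has at least $K^{v^2+\epsilon}/2$ nonzero coordinates. By independence, the probability that $G_k$ fails for all of them is at most $\eta_n=\exp(-K^{\epsilon/2}/4)$.

Outside that event, $d_{0n}(\tilde k_n)=r_n$, and (10) forces $\theta_{\tilde k_n}=1$. Candidate 1 ensures that $d_{0n}(\tilde k_n)\le r_n+b\gamma$ always. Consequently
$$E_\theta d_{0n}(\tilde k_n)\le r_n+\eta_nb\gamma,\qquad H(\tilde k_n)\le\log2+\log(2K\pi)+\eta_n\ell .$$
Since $\eta_n\to0$ and $v^2+\epsilon<\tau$, part (a) follows.

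**Step 2: hidden candidates cannot be recognized.** Give $\theta_2,\ldots,\theta_K$ independent Bernoulli($\pi$) priors, and write $\mathbb E$ for expectation under the resulting joint law. The likelihood factors over coordinates. After $t$ observations, the posterior odds of $\theta_k=1$ are therefore $e^{\Lambda_{k,t}}\pi/(1-\pi)$ for $k\ge2$. Hence, on $\{\Lambda_{k,t}\le B+\epsilon\ell\}$,
$$\mathbb E\{\theta_k\mid O(1),\ldots,O(t)\}\le w_n:=2K^{u^2+3\epsilon-1}\to0.\tag{12}$$
For each kind of rule, we will exhibit $\Gamma\ge0$ such that
$$d_{0n}(\alpha)\ge r_n+b\gamma(1-\Gamma),\qquad\mathbb E\Gamma\le w_n+1/K.\tag{13}$$

**Step 3: predictive rules.** Take
$$\Gamma=\frac1n\sum_t\sum_k\alpha_t(k)\,\theta_k\,I(\Lambda_{k,t-1}\le B).$$
Since $\alpha_t$ depends only on the first $t-1$ observations, (13) follows from (10) and (12).

**Step 4: retrospective rules.** Here we must also rule out a candidate that is revealed only at the last moment. Let $j_n=\lfloor\epsilon^2n/128\rfloor$. Let $F$ be the event that $\Lambda_{k,n}-\Lambda_{k,n-j}>\epsilon\ell$ for some $k$ and some $j\le j_n$. For such $j$,
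$$\Lambda_{k,n}-\Lambda_{k,n-j}\le\gamma\sum_{i=n-j+1}^n\{O_k(i)-\gamma\theta_k\}+j_n\gamma^2,$$
and $j_n\gamma^2\le\epsilon^2\ell/16\le\epsilon\ell/2$. Hoeffding's maximal inequality, applied backward from time $n$, gives for every $\theta$
$$P_\theta(F)\le K\exp\Big\{-\frac{(\epsilon\ell/2)^2}{2j_n\gamma^2}\Big\}\le Ke^{-2\ell}=1/K.$$

Outside $F$, a candidate $k\ge2$ with $\Lambda_{k,n}>B+\epsilon\ell$ used $e_*$ at each of the last $j_n$ steps. For large $n$, it therefore has
$$d_{0n}(k)\ge r_n+(\rho-r_n)j_n/n\ge r_n+b\gamma.$$
Together with (10) and (12), this proves (13) with
$$\Gamma=I_F+\sum_k\alpha(k)\,\theta_k\,I(\Lambda_{k,n}\le B+\epsilon\ell).$$

**Step 5: conclusion.** Since $K\pi\to\infty$, Chebyshev's inequality shows that $\Theta$ has prior probability at least $1/2$ for large $n$. By (13), some $\theta\in\Theta$ has $E_\theta\Gamma\le2(w_n+1/K)$. This bound tends to zero and does not depend on the rule. As $b\gamma/\Delta_n$ is a constant exceeding $1-\zeta$, part (b) follows. □

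**Proof of Corollary 1.** The lower bound in (i) follows from Theorem 3, because $\zeta$ is arbitrary. For the upper bound, let $x=\bar d-\tilde d\ge0$. Concavity and monotonicity give
$$\omega(\tilde d)\le\omega(\bar d)\le\omega(r_n)\{1+(\Delta_n+x)/r_n\}.$$
Also $\log K/n\le\Delta_n^2/\{r_n\omega(1)\}=o(\Delta_n)$ for large $n$. Theorem 2 now gives
$$x\le\Delta_n\{1+(\Delta_n+x)/r_n\}+o(\Delta_n),$$
and so $x\le\{1+o(1)\}\Delta_n$.

For (ii), take $\tau=1$, $\omega(m)=\min(M_2m,M_1^2)$ and $r_n=M_2\log K/(2\delta^2n)$. For large $n$, $\Delta_n=2M_2\log K/(\delta n)$ and $2\delta r_n=\Delta_n/2$. By Theorem 3, every rule has
$$E_P\{d_{0n}(\alpha)-a\,d_{0n}(\tilde k_n)\}\ge\{1/2-(1+a)\zeta\}\Delta_n$$
for some $P$. Let $\zeta\to0$.

For (iii), apply Theorems 2 and 3 with $\omega=M_1^2$ and $\tau=1$. □

## G Proof of Theorem 4

**The upper bound.** For $i\ge0$, apply Theorem 1(a) with
$$\delta_i=(1+\epsilon)^{-i},\qquad z_i=\log\frac4{\epsilon\eta}+(1+\epsilon)\log(i+1).$$
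Since $\sum_i(i+1)^{-1-\epsilon}\le2/\epsilon$, the failure probabilities sum to at most $\eta$. Outside the failure event, (3) gives, for all $i$ and $n$,
$$D_{k_n,n}-D_n^*\le2\delta_iD_n^*+(M_2/\delta_i+2M_2+4M_1/3)(\log K+z_i).\tag{14}$$
If $2D_n^*\le M_2\Xi_n$, take $i=0$ and use $2D_n^*\le\sqrt{2M_2D_n^*\Xi_n}$.

Otherwise put $\delta^\circ=\sqrt{M_2\Xi_n/(2D_n^*)}<1$, and choose $i$ with $\delta^\circ\le\delta_i<(1+\epsilon)\delta^\circ$. Because $\Xi_n>2$,
$$(1+\epsilon)^i\le\sqrt{D_n^*/M_2}\le1+D_n^*/M_2.$$
Hence $i\le(2/\epsilon)\log(1+D_n^*/M_2)$ and $\log K+z_i\le\Xi_n$. Substitution in (14) proves part (a).

**Data for the lower bound.** We create many independent opportunities for an inconclusive comparison, on geometrically spaced time scales. The same phenomenon underlies the iterated logarithm in sequential testing (Farrell, 1964).

Fix $\epsilon\in(0,1)$ and an integer $R>1$ with $1/(\sqrt R-1)\le\epsilon$. Define
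$$J=\lfloor K/2\rfloor,\qquad I=\Big\lfloor\frac{\log n}{4\log R}\Big\rfloor,\qquad\ell=(1-\epsilon)\log(IJ).$$
Then $\ell\sim(1-\epsilon)(\log K+\log\log n)$.

The stream begins with $I$ consecutive epochs of lengths $n_i=\lceil\sqrt n\rceil R^i$, $i=1,\ldots,I$. Their total length is $O(n^{3/4})$. Put $\gamma_i=\sqrt{2\ell/n_i}$, which tends to zero uniformly in $i$.

Each observation is a vector of $J$ signs, all independent across coordinates and times. During epoch $i$, coordinate $j$ has mean $\theta_{ij}\gamma_i$, where $\theta_{ij}\in\{-1,1\}$. After the last epoch, all means are zero.

**Loss and library.** Fix $r\in(0,\epsilon M_2)$ so small that $b=\sqrt{(1-\epsilon)M_2r}$ satisfies $r+b\le M_1$. The available losses are $0$, $\rho=\min(M_1,M_2)$, and $r\pm bO_j$ for $j\le J$. A1 holds. Since $r^2+b^2<M_2r$ and $\gamma_i\to0$, A2 holds for large $n$.

Candidates $2j-1$ and $2j$ start with losses $r+bO_j$ and $r-bO_j$. An unpaired candidate, if any, always has loss $\rho$.

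Let $T_{ij}$ be the sum of $O_j$ over epoch $i$, and call $(i,j)$ *tied* if $|T_{ij}|\le1/(4\gamma_i)$. At the end of the first epoch containing a tie, the tied pair with the smallest $j$ switches permanently to loss 0. All other candidates switch to $\rho$. If no tie occurs, all candidates switch to $\rho$ after the last epoch. The first epoch alone ensures $D_n^*\ge\min(r/2,\rho)\sqrt n$ for large $n$.

**A tie occurs.** For fair signs, the Berry–Esseen theorem and $\ell=o(n_i)$ show that $(i,j)$ is tied with probability at least a constant times $\ell^{-1/2}$. By (11), the density of the true law relative to fair signs is
$$(1-\gamma_i^2)^{n_i/2}\exp(\theta_{ij}T_{ij}\operatorname{artanh}\gamma_i).$$
On a tie this equals $e^{-\{1+o(1)\}\ell}$, uniformly in $i$, $j$ and $\theta$. Each of the $IJ$ independent tie events thus has probability at least $(IJ)^{-1+\epsilon/2}$ for large $n$. At least one occurs with probability tending to one.

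**Missing the oracle is costly.** Let $(i,j)$ be the retained tie, and put $t_i=n_1+\cdots+n_i$. The two retained candidates have cumulative risks
$$rt_i\pm b\sqrt{2\ell}\sum_{h\le i}\theta_{hj}\sqrt{n_h}.$$
Both are $O(n^{3/4})$, whereas every other candidate has cumulative risk at least $\rho n/2$.

The choice of $R$ gives $\sum_{h<i}\sqrt{n_h}\le\epsilon\sqrt{n_i}$ and $n_i\ge(1-\epsilon)t_i$. Thus $\theta_{ij}$ determines which member of the pair is the oracle, and $D_n^*\le rt_i$. Every other choice exceeds $D_n^*$ by at least
$$2(1-\epsilon)b\sqrt{2\ell n_i}\ \ge\ (1-\epsilon)^2\sqrt{8M_2D_n^*\,\ell}.$$

**Every selector misses it.** Give the $\theta_{ij}$ independent uniform priors. The retained tie is a function of the data. Given all the data, the posterior odds of its sign are $\exp(2T_{ij}\operatorname{artanh}\gamma_i)$, which lies between $1/1.7$ and $1.7$ for large $n$.

Whenever a tie occurs, any selector therefore misses the oracle with conditional probability at least $1/2.7$. Averaged over the prior, the probability of a tie and a miss exceeds $1/3$ for large $n$, so the same holds for some $\theta$. Taking $\epsilon$ small proves part (b). □

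## H Proof of Theorem 5

**Following the current winner.** Let $k$ appear among $k_0,\ldots,k_{n-1}$, and let $t\le n-1$ be the last time at which $k_t=k$. Conditional excess risks are nonnegative. The total risk incurred while predicting with candidate $k$ is therefore at most
$$D_{k,t+1}\le D_{k_t,t}+M_1\le aD_t^*+Z_\delta+M_1\le aD_n^*+Z_\delta+M_1.$$
Summing over the $U_n$ such candidates proves the inequality.

For the example, we use the standard construction against following the leader (see Cesa-Bianchi and Lugosi, 2006). Candidate $k$ has deterministic excess loss $\rho=\min(M_1,M_2)$ when $t\equiv k\pmod K$, and 0 otherwise. Then $k_{t-1}\equiv t\pmod K$, so $d_{0n}(\alpha)=\rho$. When $K$ divides $n$, every candidate has dissimilarity $\rho/K$.

**Exponential weights.** Let $W_t=\sum_ke^{-\lambda S_{k,t}}$. By (4) and A2,
$$E_{t-1}\frac{W_t}{W_{t-1}}=\sum_k\alpha_t(k)E_{t-1}e^{-\lambda X_{k,t}}\le1-\lambda\{1-c(\lambda)\}\sum_k\alpha_t(k)m_{k,t}.$$
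Hence $N_n=K^{-1}W_n\exp[\lambda\{1-c(\lambda)\}\,n\,d_{0n}(\alpha)]$ is a supermartingale started at one. Since $W_n\ge\exp(-\lambda S_{\tilde k_n,n})$,
$$\{1-c(\lambda)\}\,n\,d_{0n}(\alpha)\le S_{\tilde k_n,n}+\lambda^{-1}\log(KN_n).$$
Combining this with (7) gives (8), with $n\,d_{0n}(\alpha)$ in place of $D_{k_n,n}$ and $KN_n$ in place of $N^-_{k_n,n}(\lambda)$.

Jensen's inequality gives $E\log(KN_n)\le\log K$, and Ville's inequality gives $P\{\sup_n\log(KN_n)>\log K+z\}\le e^{-z}$. These are the only properties of that term used after (8), so part (b) follows. □

## I Averaging over orderings of i.i.d. observations

For i.i.d. data, Benkeser et al. (Theorem 4) also average the cross-validated risk over several fixed orderings of the sample. In that case, define $S_{k,n}$, $D_{k,n}$ and $V_{k,n}$ as the corresponding averages.

Each $N^\pm_{k,n}(\lambda)$ is then a geometric mean of variables with expectation at most one. By the arithmetic–geometric mean inequality, its own expectation is at most one, so Lemma 2 still applies. The bounds on $V_{k,n}$ are preserved by linearity under A2 and by concavity under A2($\omega$). Inequality (1) and Theorem 2 therefore hold for the averaged selector with the same constants.
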